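# Equal-Flows with Logarithmic Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an equal-flow, every vertex sends the same amount along each outgoing arc that it uses. We study the price of this restriction when flows may be fractional and the arcs used may be chosen separately for each destination. In every directed network with $m$ arcs of uniform capacity, equal-flows achieve congestion within a factor $O(\log m)$ of the best unrestricted routing. The degrees, the depth and the number of destinations are arbitrary. With many destinations, a factor $\Omega(\log m/\log\log m)$ can be necessary. If the capacities differ by a factor of at most $U$, the upper bound is $O(U\log m)$, and integer splitting weights of size $O(\varepsilon^{-2}U\log m)$ suffice for a factor $1+\varepsilon$. The routings are found in expected polynomial time by independent random choices at the vertices. We also obtain a decomposition theorem and an approximate max-equal-flow min-cut theorem.

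## 1 Introduction

Suppose that traffic is forwarded by routers, each of which holds a list of outgoing links for every destination and divides the traffic evenly over that list. The operator may choose the lists, but not the proportions. A poor split at one router alters the input of the next, so the errors could build up along a long route. How much capacity must the operator give up?

Srinathan, Goundan, Ashwin Kumar, Nandakumar and Pandu Rangan [13] proposed a theory of such equal-flows, with analogues of flow decomposition and of the max-flow min-cut theorem, and an approximation algorithm. In their model the flow is integral, and a vertex other than the source must use all of its arcs. They prove that maximizing the flow is NP-hard; see [10] for the inapproximability of integer equal flows with general equality constraints. Their cut value is defined by an optimization over the source flows, and their approximation ratio depends on the denominators that arise in the network. Neither result compares equal-flows with classical flows.

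We make this comparison, with two changes to the model: arcs may be left unused, and flows may be fractional. Section 2 shows that both changes are needed. So is some restriction on the capacities, since Fortz and Thorup [8] showed that even splitting can otherwise lose a factor linear in the number of vertices. For general capacities, Chiesa, Kindler and Schapira [3] also proved that the best even splitting is NP-hard to approximate within any constant.

For uniform capacities, a single source and a single sink cause no loss, because one can use arc-disjoint paths (see [11]). The difficulty arises when traffic joins the flow along the way. The closest results bound the load of *vertices*, for a single commodity. Chen et al. [1] show that using one arc per vertex increases the maximum vertex load by at most a logarithmic factor. Donovan, Shepherd, Vetta and Wilfong [6] obtain a factor 2 with two arcs per vertex, but the two shares may be unequal. For arc capacities, [1] gives $O(\Delta\log m)$, where $\Delta$ is the maximum out-degree. We know of no earlier polylogarithmic bound for unrestricted degrees, even for one destination.

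Let the capacities differ by a factor of at most $U$. We prove the following.

- For any number of destinations, equal-flows achieve $O(U\log m)$ times the optimal congestion. Integer weights of size $O(\varepsilon^{-2}U\log m)$ achieve $1+\varepsilon$ times the optimum (Theorem 5).
- For uniform capacities and many destinations, the loss can be $\Omega(\log m/\log\log m)$. Weights of this order can be necessary for a constant loss (Theorem 4).
- Every acyclic routing is an exact convex combination of equal-flow routings with a logarithmic overload (Theorem 2).
- Some subnetwork carries an equal-flow whose value is an $\Omega(1/(U\log m))$ fraction of the classical minimum cut (Theorem 3).

## 2 The Min-Congestion-Equal-Flow Problem

A network $N=(V,A,c)$ is a digraph with $n$ vertices, $m$ arcs and positive rational capacities $c$. Parallel arcs are allowed. We write $\delta^+(v)$ and $\delta^-(v)$ for the arcs leaving and entering $v$, and $f(B)=\sum_{e\in B}f(e)$.

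A *commodity* consists of a destination $t$ and rational supplies $d(v)\ge0$ for $v\ne t$. A *flow* for it is a function $f:A\to\mathbb R_{\ge0}$ that vanishes on $\delta^+(t)$ and satisfies
$$f(\delta^+(v))=d(v)+f(\delta^-(v))\qquad(v\ne t).$$
A *routing* $f=(f_1,\dots,f_r)$ consists of a flow for each of $r$ given commodities. Its load on $e$ is $f(e)=\sum_jf_j(e)$, and its *congestion* is $\max_e f(e)/c(e)$. We denote the least congestion of any routing by OPT. A routing is *acyclic* if the support of each $f_j$ is acyclic.

**Definition 1.** A flow $f$ is a *$W$-flow* if, at every vertex $v$, there are a real $y_v\ge0$ and integers $w_e\in\{0,\dots,W\}$ with $f(e)=w_ey_v$ for all $e\in\delta^+(v)$. An *equal-flow* is a 1-flow. A *$W$-routing* consists of $W$-flows, and an *equal-routing* consists of equal-flows.

The Min-Congestion-Equal-Flow problem asks for an equal-routing of least congestion. The case $W>1$ models routers that support small integer weights [16].

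**Definition 2.** The *capacity drop* $U$ of a network is the maximum of $c(a)/c(e)$ over all arcs $a,e$ such that the tail of $a$ equals, or can reach, the tail of $e$.

Thus $1\le U\le c_{\max}/c_{\min}$. In the Eq-Networks of [13], the arcs leaving a vertex share one capacity. Such a network has $U=1$ whenever these capacities never decrease along a path.

**Observation 1.** *If all arcs must be used, or if the flow must be integral, the congestion can be $\Omega(m)\cdot\mathrm{OPT}$, even with unit capacities and one destination.*

*Proof:* Give $v$ supply $2k$, with $k$ arcs to $t$ and $k$ arcs to a vertex that has a single arc to $t$. Then $\mathrm{OPT}\le2$, but using all arcs equally gives congestion $k$. Next, give $v$ a prime supply $p$ and $p-1$ arcs to $t$. Again $\mathrm{OPT}\le 2$, but an integral equal-flow must use a single arc. □

It is natural to try randomized rounding. Rounding whole paths, as Raghavan and Thompson do [12], produces unequal splits where paths meet. Chen, Rajaraman and Sundaram [2] instead let every vertex pick one random outgoing arc. Streams that meet then never separate, and the resulting guarantee, for uniform supplies, is $\tilde O(\sqrt n)$. If a vertex picks several arcs, the usual martingale bounds appear circular: the error made at a vertex is proportional to its load, which is the quantity to be bounded.

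We show that two random picks are already enough to keep the errors from building up. A similar contrast between all-or-nothing and other random splittings appears in the lattice model of force chains of Coppersmith et al. [5]. Our proof applies to every acyclic flow. It rests on the fact that averaging two picks removes half of the variance, and a strictly convex potential turns this saving into payment for the rounding error.

## 3 Theory of Random Equal-Flows

### 3.1 Choosing the Arcs at a Vertex

Let $p$ be a probability vector on the arcs leaving a vertex, with largest entry $p_{\max}$.

**Definition 3 (Random shares).** Define an integer $k$ and a random probability vector $q$ as follows.

1. If $p_{\max}>1/4$, let $k=2$. Draw two arcs independently from $p$, and let $q_e$ be half the number of times that $e$ is drawn.
2. Otherwise, let $k=\lfloor1/p_{\max}\rfloor\ge4$ and $x=kp$, so that $0\le x_e\le1$. While $x$ is not integral, pick two fractional coordinates. Consider the maximal segment on which they vary in $[0,1]$ with constant sum. Move to a random endpoint of this segment, with probabilities that preserve the mean. Finally, let $q=x/k$.

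The second case is the dependent rounding of Srinivasan [14]. Since $\sum_ex_e=k$ is an integer, there is never exactly one fractional coordinate. Every move makes a further coordinate integral.

In both cases, $q$ is uniform on its support, and
$$\mathbb E\,q=p,\qquad 1/k\le 2p_{\max}. \tag{1}$$

**Lemma 1.** *Let $\beta_e\in[-1,1]$ satisfy $\sum_ep_e\beta_e=0$. Put*
$$T=k\sum_eq_e\beta_e,\qquad M=k\sum_ep_e\beta_e^2 .$$
*Let $\gamma=3/5$ if $k=2$, and $\gamma=6/5$ otherwise. Then $\mathbb E\exp(sT)\le\exp(\gamma s^2M)$ whenever $|s|\le1/4$.*

*Proof:* We use $\exp(z)\le1+z+\frac35z^2$ for $|z|\le1/2$. If $k=2$, independence gives
$$\mathbb E\exp(sT)=\Big(\sum_ep_e\exp(s\beta_e)\Big)^2\le\exp\big(\tfrac35s^2M\big).$$

Now let $k\ge4$, and let $S$ be the support of $q$. Take positive numbers $z_e$ that are all at least 1, or all at most 1. The product $\prod_e(1+x_e(z_e-1))$ is concave on each segment used by the procedure, because its quadratic coefficient there is nonpositive. Its expectation therefore never increases, and
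$$\mathbb E\prod_{e\in S}z_e\le\prod_e\big(1+kp_e(z_e-1)\big)\le\exp\Big(k\sum_ep_e(z_e-1)\Big).$$
Apply this once with $z_e=\exp(2s\max(\beta_e,0))$ and once with $z_e=\exp(2s\min(\beta_e,0))$. Since $T=\sum_{e\in S}\beta_e$, the Cauchy–Schwarz inequality gives
$$\mathbb E\exp(sT)\le\exp\Big(\frac k2\sum_ep_e\big(\exp(2s\beta_e)-1\big)\Big)\le\exp\big(\tfrac65s^2M\big).\qquad\square$$

The next inequality is the main step. It loses nothing at a vertex, so it can be applied at arbitrarily many vertices in succession.

**Lemma 2.** *Let the arcs leaving a vertex carry amounts $0\le f(e)\le\tau$ with total $F>0$. Let $q$ be the random shares for $p_e=f(e)/F$. For $0<\varepsilon\le1$, put*
$$\lambda=\frac{\varepsilon}{800\,\tau},\qquad\psi(z)=\lambda(z+\varepsilon z^2).$$
*Then, for all numbers $b_e\in[0,1]$,*
$$\mathbb E\exp\Big(F\,\psi\Big(\sum_eq_eb_e\Big)\Big)\le\exp\Big(\sum_ef(e)\,\psi(b_e)\Big).$$

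*Proof:* Let $\mu=\sum_ep_eb_e$ and $\beta_e=b_e-\mu$. Define $T$, $M$ and $\gamma$ as in Lemma 1. Then $|T|\le k$ and $\sum_eq_eb_e=\mu+T/k$. Put
$$a=\lambda F/k,\qquad\eta=\varepsilon a,\qquad\theta=a(1+2\varepsilon\mu).$$
By (1), $F/k\le2\tau$. Hence $a\le\varepsilon/400$, $\eta\le a$ and $0\le\theta\le3a$. Expanding $\psi$ about $\mu$ gives
$$\sum_ef(e)\psi(b_e)=F\psi(\mu)+\eta M,\qquad F\psi(\mu+T/k)=F\psi(\mu)+\theta T+\eta T^2/k .$$
It therefore suffices to prove
$$\mathbb E\exp(\theta T+\eta T^2/k)\le\exp(\eta M). \tag{2}$$

We first remove the quadratic term. For $x\ge0$, we have $\ln\cosh x\ge x^2/(2+x)$. Indeed, both sides vanish at 0, and the inequality between their derivatives is equivalent to $(2+x)^2\le2\exp(2x)+2$. This follows from $\exp(2x)\ge1+2x+2x^2$.

Let $s=\eta+\sqrt{2\eta/k}$. Then $s^2-\eta s\ge2\eta/k$, which rearranges to $\eta/k\le s^2/(2+sk)$. As $|T|\le k$,
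$$\frac{\eta T^2}{k}\le\frac{(sT)^2}{2+|sT|}\le\ln\cosh(sT).$$
So the left side of (2) is at most
$$\tfrac12\,\mathbb E\exp\big((\theta+s)T\big)+\tfrac12\,\mathbb E\exp\big((\theta-s)T\big). \tag{3}$$

Next, $\theta+\eta\le4a=4\sqrt{a/\varepsilon}\,\sqrt\eta\le\sqrt\eta/5$. In both cases of Definition 3, we have $\gamma\le6/5$ and $2\gamma/k\le3/5$. Consequently,
$$\sqrt\gamma\,(\theta+s)\le\Big(\tfrac15\sqrt{6/5}+\sqrt{3/5}\Big)\sqrt\eta<\sqrt\eta .$$
Since $\eta\le1/400$ and $\gamma\ge3/5$, this also shows that $|\theta\pm s|\le\theta+s<1/4$. By Lemma 1, each expectation in (3) is at most $\exp(\gamma(\theta+s)^2M)\le\exp(\eta M)$. This proves (2). □

### 3.2 The Load on an Arc

**Definition 4 (Rounding).** Let $f$ be an acyclic routing. For every commodity $j$ and every vertex $v$ with $f_j(\delta^+(v))>0$, independently draw random shares $q_{j,e}$ for the proportions $f_j(e)/f_j(\delta^+(v))$. In a topological order of the support of $f_j$, put
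$$g_j(e)=q_{j,e}\,\big(d_j(v)+g_j(\delta^-(v))\big)\qquad(e\in\delta^+(v)).$$
Let $g_j$ vanish outside that support. We call $g=(g_1,\dots,g_r)$ the *rounding* of $f$.

The rounding is always an equal-routing for the same commodities. The shares at a vertex are independent of the amount that arrives there, so induction along the topological order gives
$$\mathbb E\,g_j(e)=f_j(e). \tag{4}$$

**Theorem 1.** *Let $g$ be the rounding of an acyclic routing $f$, let $u$ be a vertex, and let $B\subseteq\delta^+(u)$. Let $\tau>0$ satisfy $f_j(a)\le\tau$ for every $j$ and every arc $a$ whose tail equals $u$ or can reach $u$ in the support of $f_j$. Then, for $0<\varepsilon\le1$ and $z>0$,*
$$\Pr\Big[g(B)>(1+\varepsilon)f(B)+\frac{800\,\tau z}{\varepsilon}\Big]\le\exp(-z).$$

*Proof:* Let $\lambda$ and $\psi$ be as in Lemma 2. We show that, for every $j$,
$$\mathbb E\exp\big(\lambda g_j(B)\big)\le\exp\big((1+\varepsilon)\lambda f_j(B)\big). \tag{5}$$
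The commodities are rounded independently, so these bounds multiply. Markov's inequality then gives the theorem.

Fix $j$, omit it from the notation, and discard the arcs outside the support of $f$. If $f(B)=0$, then (5) is trivial. Otherwise, list the vertices that can reach $u$ in topological order as $v_1,\dots,v_\ell=u$. Each has positive outflow, and every arc entering $v_i$ has its tail among $v_1,\dots,v_{i-1}$. Let $A_i$ be the set of arcs leaving the set $\{v_1,\dots,v_i\}$, with $A_0=\emptyset$.

*Claim:* For $0\le i\le\ell$ and every $b\in[0,1]^{A_i}$,
$$\mathbb E\exp\Big(\lambda\sum_{e\in A_i}b_e\,g(e)\Big)\le\exp\Big(\sum_{e\in A_i}f(e)\,\psi(b_e)\Big).$$

We use induction on $i$, the case $i=0$ being trivial. Let $v=v_i$ and $C=A_{i-1}\setminus\delta^-(v)$. We have the disjoint unions
$$A_{i-1}=C\cup\delta^-(v),\qquad A_i=C\cup\delta^+(v).$$
Condition on the shares $q$ at $v$, and put $\bar b=\sum_{e\in\delta^+(v)}q_eb_e\in[0,1]$. By Definition 4,
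$$\sum_{e\in A_i}b_e\,g(e)=\bar b\,d(v)+\sum_{e\in\delta^-(v)}\bar b\,g(e)+\sum_{e\in C}b_e\,g(e).$$

The values of $g$ on $A_{i-1}$ depend only on the shares at $v_1,\dots,v_{i-1}$. They are therefore independent of $q$. Apply the induction hypothesis with coefficients $\bar b$ on $\delta^-(v)$ and $b_e$ on $C$, and write $R=\sum_{e\in C}f(e)\psi(b_e)$. The conditional expectation is at most
$$\exp\big(\lambda\bar b\,d(v)+f(\delta^-(v))\,\psi(\bar b)+R\big)\le\exp\big(f(\delta^+(v))\,\psi(\bar b)+R\big).$$
Here we used $\lambda\bar b\le\psi(\bar b)$ and the conservation of $f$ at $v$. Taking the expectation over $q$ and applying Lemma 2 proves the claim.

Finally, take $i=\ell$ and let $b$ be the indicator of $B$. Since $\psi(0)=0$ and $\psi(1)=(1+\varepsilon)\lambda$, we obtain (5). □

### 3.3 Decomposition into Equal-Flows

Equation (4) expresses $f$ as an average of equal-routings, some of which may be badly congested. We can remove these and still keep the average exact. As in the treatment of unsplittable flows by Swamy, Traub, Vargas Koch and Zenklusen [15], we move to a cheaper nearby flow before rounding.

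**Theorem 2 (Decomposition).** *Let $f$ be an acyclic routing of $r$ commodities, and let $\tau>0$ satisfy $f_j(e)\le\tau$ for all $j$ and $e$. Then $f$ is a convex combination of equal-routings $g$ for the same commodities, each satisfying*
$$g(e)\le2f(e)+\tau+1600\,\tau\ln(2m^2r)\qquad\text{for all }e\in A. \tag{6}$$
*In particular, for any linear cost, some equal-routing satisfying (6) costs no more than $f$.*

*Proof:* Let $P$ be the polytope of routings in which each commodity $j$ uses only the support of $f_j$. Let $G$ be the set of equal-routings in $P$ that satisfy (6). This set is finite, because an acyclic equal-flow is determined by its support and the supplies. By the separation theorem, it suffices to find, for every linear function $L$, some $g\in G$ with $L(g)\le L(f)$.

Let $f^*$ minimize $L$ on $P$. Put $\rho=1/(2mr)$ and $f'=(1-\rho)f+\rho f^*$. The total supply of a commodity equals the flow entering its destination, so it is at most $m\tau$. By acyclicity, $f_j^*(e)\le m\tau$. Hence
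$$f'_j(e)\le2\tau,\qquad f'(e)\le f(e)+\tau/2 .$$

Let $g$ be the rounding of $f'$. Apply Theorem 1 to each arc, with $2\tau$ in place of $\tau$, with $\varepsilon=1$ and with $z=\ln(m/\rho)$. This gives $\Pr[g\in G]\ge1-\rho$. The random variable $L(g)-L(f^*)$ is nonnegative. By (4), its mean is $(1-\rho)(L(f)-L(f^*))$. Its mean conditional on $g\in G$ is therefore at most $L(f)-L(f^*)$. □

### 3.4 Max-Equal-Flow and the Classical Min-Cut

As in [13], the source in the next theorem may divide its flow freely. Its arcs may have arbitrary capacities.

**Theorem 3.** *Let $N$ have source $s$, sink $t$ and minimum $s$–$t$ cut capacity $C$. Let $N-s$ have capacity drop at most $U\ge1$. Then there is an $s$–$t$ flow that respects the capacities, is equal on the used outgoing arcs of every vertex other than $s$, and has value at least*
$$\frac{C}{2+800\,U\ln(2m)} .$$

*Proof:* Take an acyclic maximum flow $f$. Its value is $C$ [7]. Regard its values on the arcs from $s$ to vertices other than $t$ as supplies in $N-s$, and round the resulting flow.

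For each arc $e$ of $N-s$, Theorem 1 applies with $\tau=Uc(e)$, $\varepsilon=1$ and $z=\ln(2m)$. With probability at least $1/2$, all these arcs satisfy
$$g(e)\le(2+800\,U\ln(2m))\,c(e).$$
Restore the arcs leaving $s$ with their original values, and divide the whole flow by $2+800\,U\ln(2m)$. □

## 4 A Nearly Logarithmic Loss Is Unavoidable

The construction below has two ingredients. One is the path with many exits used by Fortz and Thorup [8]. The other is a system of nested intervals, of the kind used in lower bounds for unsplittable routing and scheduling [9, 4].

**Theorem 4.** *Let $h$ and $U$ be positive integers with $hU\ge2$. There is an acyclic network with capacities in $\{1,U\}$ and at most $8(hU)^h$ arcs, together with commodities having distinct destinations, such that $\mathrm{OPT}\le1$ and, for every $W\ge1$, every $W$-routing has congestion at least $hU/(W+1)$.*

*Proof:* Put $K=hU$, and consider words over $\{1,\dots,K\}$. For each word $w$ of length $h$, create an arc $(a_w,b_w)$. Join these arcs into one directed path, the *line*, by adding an arc $(b_w,a_{w'})$ whenever $w'$ is the lexicographic successor of $w$.

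For a nonempty word $y$ of length at most $h$, let $w$ and $w'$ be the first and last words of length $h$ that extend $y$. Let $I(y)$ be the part of the line from $a_w$ to $b_{w'}$.

For each word $x$ of length less than $h$, including the empty word, add the following:

- a destination $t_x$;
- a path $u_{x,1}\to\dots\to u_{x,K}$ whose arcs have capacity $U$;
- for each $i$, an *entry arc* from $u_{x,i}$ to the first vertex of $I(xi)$;
- for each $i$, an arc from the last vertex of $I(xi)$ to $t_x$.

All capacities not yet specified are 1. Commodity $x$ has destination $t_x$ and supply $U$ at $u_{x,1}$. The line has fewer than $2K^h$ arcs. There are at most $2K^h$ nonempty words of length at most $h$, and each accounts for at most three further arcs. Hence $m\le8K^h$.

*Claim:* $\mathrm{OPT}\le1$.

Send $U/K=1/h$ units of commodity $x$ through each interval $I(xi)$. An arc of the line lies in at most one interval for each of the $h$ word lengths, so its load is at most 1. Every other arc carries a single commodity, within its capacity.

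*Claim:* In any $W$-routing, each commodity $x$ has an index $i(x)$ such that it sends at least $U/(W+1)$ along every arc of $I(x\,i(x))$.

Let $i$ be the first index whose entry arc is used by commodity $x$. All $U$ units reach $u_{x,i}$. This vertex has at most two outgoing arcs, and the entry arc has weight at least 1. It therefore receives at least $U/(W+1)$.

Flow can leave the line only on an arc to a destination. Commodity $x$ cannot enter any destination other than $t_x$, because destinations have no outgoing arcs. Only the last vertex of $I(xi)$ has an arc to $t_x$. So the flow that enters $I(xi)$ traverses all of it, which proves the claim.

Now start from the empty word and replace $x$ by $x\,i(x)$ until a word $w$ of length $h$ is reached. The arc $(a_w,b_w)$ lies in all $h$ of the selected intervals. Its capacity is 1 and its load is at least $hU/(W+1)$. □

For $U=W=1$, the loss is at least $(\frac12-o(1))\ln m/\ln\ln m$. For $U=1$, a constant loss requires $W=\Omega(\log m/\log\log m)$. For $h=1$, there is one destination and equal-flows lose a factor of at least $U/2$, so a linear dependence on $U$ is necessary.

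## 5 Approximating the Min-Congestion-Equal-Flow

### 5.1 Linear Programming Formulation

The value OPT is the optimum of the linear program
$$\text{minimize }\kappa\quad\text{subject to}\quad f_j\text{ is a flow for commodity }j\ \ (1\le j\le r),\qquad\sum_jf_j(e)\le\kappa\,c(e)\ \ (e\in A).$$
Cancelling cycles within each commodity gives an acyclic optimal routing in polynomial time. We assume $\mathrm{OPT}>0$, since otherwise there is nothing to route.

### 5.2 Algorithm

Given an integer $W\ge1$, proceed as follows.

1. Compute an acyclic optimal routing $f$.
2. Replace each arc $e$ by $W$ parallel copies, each carrying $f_j(e)/W$ of commodity $j$.
3. Round this routing as in Definition 4, and merge the copies of each arc.

**Theorem 5.** *Let $N$ have $m$ arcs and capacity drop $U$, and let $0<\varepsilon\le1$. For any commodities that admit a routing, the algorithm returns a $W$-routing. With probability at least $1/2$, its congestion is at most*
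$$\Big(1+\varepsilon+\frac{800\,U\ln(2m)}{\varepsilon W}\Big)\,\mathrm{OPT}.$$
*Such a routing can be found in expected time polynomial in $W$ and the input size.*

*Proof:* For each commodity and vertex, all used copies carry the same amount. The weight of an arc is the number of its copies that are used, so the result is a $W$-routing.

Fix an original arc $e$, and let $B$ be its set of copies. Suppose that the tail of an arc $a$ equals or can reach the tail of $e$. Then each copy of $a$ carries at most
$$\frac{\mathrm{OPT}\cdot c(a)}{W}\le\tau:=\frac{\mathrm{OPT}\cdot U\,c(e)}{W}.$$
Apply Theorem 1 with this $\tau$ and $z=\ln(2m)$. Since $f(B)\le\mathrm{OPT}\cdot c(e)$, the stated bound fails on $e$ with probability at most $1/(2m)$. A union bound over the $m$ original arcs proves the congestion bound.

The rounding takes polynomially many steps. Its denominators divide the product of the denominators of the supplies and the integers $k$ used at the vertices, so all numbers have polynomial length. The congestion can be checked, and the expected number of trials is at most two. □

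**Corollary 1.** *Min-Congestion-Equal-Flow has a randomized $O(U\log m)$-approximation algorithm, and this ratio holds even against the best unrestricted routing. For $0<\varepsilon\le1$, weights bounded by $\lceil3200\,U\ln(2m)/\varepsilon^2\rceil$ suffice for congestion $(1+\varepsilon)\,\mathrm{OPT}$.*

*Proof:* For the first statement, take $W=\varepsilon=1$ in Theorem 5. For the second, apply it with $\varepsilon/2$ in place of $\varepsilon$. □

In equal-cost multipath routing, the operator chooses only arc lengths. Each vertex then divides its traffic evenly among all outgoing arcs that lie on shortest paths to the destination. For one destination, the standard conversion of an acyclic subnetwork into lengths (see [3]) applies.

**Corollary 2.** *For one destination and arbitrary routable supplies, one can find in expected polynomial time arc lengths in $\{1,\dots,n\}$ for which equal-cost multipath routing has congestion $O(U\log m)\cdot\mathrm{OPT}$.*

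*Proof:* Let $H$ be the support of the acyclic equal-flow given by Corollary 1. Number its vertices with distinct integers $\pi(v)\in\{0,\dots,n-1\}$ that decrease along its arcs, with $\pi(t)=0$. Give each arc $(u,v)$ of $H$ length $\pi(u)-\pi(v)$, and give every other arc length $n$.

Every path in $H$ from $u$ to $t$ has length $\pi(u)<n$, and every other path from $u$ to $t$ has length at least $n$. So at each vertex of $H$, the arcs on shortest paths are exactly its outgoing arcs in $H$. □

If there is one commodity and its supplies are integers, the integrality theorem for flows [7] rounds every value of the equal-flow up or down to give an integral flow. The used arcs at each vertex then differ by at most one unit. By Observation 1, exact equality and integrality cannot both be required.

Finally, the logarithm in Theorem 5 cannot be improved by a different independent, unbiased rounding.

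**Observation 2.** *There are acyclic flows of congestion 1, with unit capacities and one destination, on which every rounding with independent, unbiased, equal shares at the vertices has congestion $\Omega(\log m)$ with probability $1-o(1)$.*

*Proof:* Take a path $v_0\to\dots\to v_L$ and an arc from each $v_i$ to $t$. Put supply 1 at $v_0$ and supply $1/4$ at the other $v_i$. Send $3/4$ along each path arc, 1 along $(v_L,t)$, and $1/4$ along every other arc to $t$.

For $i<L$, the share of $(v_i,t)$ lies in $\{0,\frac12,1\}$ and has mean $1/4$. It is therefore zero with probability at least $1/2$. With probability at least $2^{-L}$, all these shares are zero, and $(v_L,t)$ carries $1+L/4$.

Now take $L2^L$ copies that share only $t$. Some copy has this load with probability at least $1-\exp(-L)$, and $L=\Theta(\log m)$. □

## 6 Conclusion

When fractional equal-flows may choose their arcs for each destination, their worst-case loss in networks of uniform capacity lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$. We have not closed the remaining factor of $\log\log m$. Our lower bound uses many destinations, and we do not know whether a constant loss is achievable for one destination. By Observation 2, progress on the upper bound needs choices that are coordinated between vertices, or a different starting flow or bias.
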